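# Universality of the Fisher information for weak linear signals in Gaussian noise, and the number of moments it requires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabel and Schmidt-Hieber computed the Fisher information for $\sigma^2$ in the model $Z_i=\sigma n^{-\beta}X_i+Y_i$ with Gaussian processes $X$ and $Y$. It is governed by an index $\Diamond$ and has a phase transition at $\Diamond=4$. We prove that their formulas remain true for every linear process $X$ whose innovations have a finite moment of some order $q>2$ with $q\ge\min(\Diamond,4)$. The innovations need not have a density. The model is locally asymptotically normal and the bound is attained. With four moments, it is attained by an explicit estimator that does not use the innovation law. The moment threshold is sharp: for tail index $\kappa>2$ the information is $n^{1-\beta\min(\Diamond,4,\kappa)+o(1)}$, so there is a third scaling regime. The results follow from an information inequality for general linear models with small leverages. It also transfers the Gaussian efficiency bounds for the Hurst index to non-Gaussian signals.

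## 1. Introduction

Let $(\xi_j)_{j\in\mathbb Z}$ be i.i.d. with a fixed law $\mu$ of mean zero and variance one, and let $(Y_i)$ be an independent, centered, stationary Gaussian process. The data are

$$Z_i=\sigma n^{-\beta}X_i+Y_i,\qquad X_i=\sum_{j\in\mathbb Z}\psi_{i-j}\xi_j,\qquad i=1,\dots,n. \tag{1.1}$$

The exponent $\beta>0$, the square-summable filter $\psi$ and the law of $Y$ are known. We ask how well $\sigma^2$ can be estimated.

For Gaussian $\mu$, this was answered by Sabel and Schmidt-Hieber [15]. If the spectral densities of $X$ and $Y$ behave like $\lambda^{2\alpha}$ and $\lambda^{2K}$ at zero, the relevant quantity is $\Diamond=1/(K-\alpha)$. The Fisher information has order $n^{1-\Diamond\beta}$ for $\Diamond<4$ and $n^{1-4\beta}$ for $\Diamond>4$, with explicit constants. Their leading example is the increment sequence of

$$V_i=\sigma n^{-H}(X_1+\dots+X_i)+\tau\varepsilon_i,\qquad i=0,\dots,n, \tag{1.2}$$

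where $X$ is fractional Gaussian noise and $\varepsilon$ is standard Gaussian white noise. For $H=1/2$ one recovers the variance bound $8\tau\sigma^3n^{-1/2}$ of Gloter and Jacod [8], against which volatility estimators are measured (see Reiß [13]).

In applications, a Gaussian signal is usually only a scaling limit. Prices, for example, move by ticks. It therefore matters whether these bounds come from the covariance structure or from Gaussianity. Without noise they come from Gaussianity. The information then depends on the innovation density, and Gaussian likelihood methods are in general inefficient (Kreiss [11], Hallin *et al.* [9]). For a random walk with steps $\pm1$, a single increment reveals $\sigma$.

We show that dominant noise removes this dependence on $\mu$ completely, provided the tails are light enough. Write $I^n_{\sigma^2}(\mu)$ for the Fisher information in (1.1). Our main result is

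$$\frac{I^n_{\sigma^2}(\mu)}{I^n_{\sigma^2}(\mathcal N(0,1))}\to1\qquad\text{if }\mathbb E|\xi_1|^q<\infty\text{ for some }q>2\text{ with }q\ge\Diamond\wedge4. \tag{1.3}$$

The law $\mu$ may be skewed, singular or supported on two points. Local asymptotic normality holds, and efficient estimators exist. For $\Diamond>2$ the order $\Diamond\wedge4$ cannot be lowered. Thus the index that locates the phase transition in [15] also counts the moments needed for the Gaussian theory to apply.

The Gaussian results of [15] have been extended to joint estimation of $(H,\sigma,\tau)$ by Szymanski and Takabatake [16], and to general stationary arrays by Chong and Mies [2]. Zhang and Xiao [20] treat a Gaussian signal in log-chi-square noise. For non-Gaussian signals, the limit laws of Gaussian likelihood estimators are well studied (Giraitis and Surgailis [7], Dicker and Erdogdu [3]). Such results do not exclude better estimators.

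The closest optimality results we know are the following. Elliott and Müller [5] show that the form of a persistent signal is irrelevant for testing, in a regime where the information stays bounded. Duval and Hoffmann [4] obtain the Gaussian information for a coarsely sampled compound Poisson process, under a growth condition that makes it asymptotically equivalent to its Gaussian limit. Balanov *et al.* [1] expand the information at low signal-to-noise ratio in fixed dimension.

In (1.1) both the dimension and the information diverge, and a coupling with the Gaussian model cannot be expected. Heuristically, the information in (1.2) sits in $n^{1/(2H+1)}$ local averages, each with squared skewness of order $n^{-2H/(2H+1)}$. For $H\le1/2$ these deviations do not sum to $o(1)$.

We compare scores instead. First we replace $\mu$, at negligible cost, by a law with a Gaussian component. Then we expand the score in the Wiener chaos of that component, with bounds free of the dimension. Matching moments with a Gaussian-divisible law is an idea from random matrix theory [6] and from Zhilova [21]. The second step draws on Stein's method and Gaussian integration by parts [12].

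Section 2.1 contains the results for general linear models, and Section 2.2 the closed forms and the moment threshold. Examples follow in Section 3. All proofs are in the Appendix.

*Notation*: $\|\cdot\|_s$ is the Schatten norm of a matrix. Thus $\|\cdot\|_2$ is the Frobenius norm, $\|\cdot\|_\infty$ is the spectral norm, and $\|A\|_4^2=\|A^\top A\|_2$. Symmetric matrices are compared in the Loewner order. We write $\lesssim$ for inequality up to a constant independent of $n$. A sequence is *negligible* if it is $O(n^{-D})$ for every $D$. Throughout, $\mathbb E|\xi_1|^q<\infty$ for some $q>2$, and

$$t(x):=\mathbb E\,\xi_1^2\mathbf 1\{|\xi_1|>x\}.$$

## 2. Main results

We begin with the general model

$$Z=A_\theta\xi+Y_\theta\in\mathbb R^n,\qquad \xi=(\xi_1,\dots,\xi_p)^\top,\qquad Y_\theta\sim\mathcal N(0,\Gamma_\theta), \tag{2.1}$$

with $Y_\theta$ independent of $\xi$. The $n\times p$ matrix $A_\theta$ and the positive definite matrix $\Gamma_\theta$ are continuously differentiable in the real parameter $\theta$, and a dot denotes the derivative. They may depend arbitrarily on $n$, as may $p$.

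Let $p_\theta$ be the density of $Z$, let $S=\partial_\theta\log p_\theta(Z)$ be the score, and put $I=\mathbb ES^2$. With $\Sigma=AA^\top+\Gamma$ and $Q=\Sigma^{-1}\dot\Sigma\Sigma^{-1}$, the Gaussian density $p^G_\theta$ of covariance $\Sigma$ has score and information

$$S^G=\tfrac12\bigl(Z^\top QZ-\operatorname{tr}Q\Sigma\bigr),\qquad J=\tfrac12\|\Sigma^{-1/2}\dot\Sigma\Sigma^{-1/2}\|_2^2 .$$

Differentiating the mean of a fixed quadratic form shows that $\mathbb E[SS^G]=J$ for every $\mu$.

### 2.1. An information inequality and an efficient estimator

Let $a_1,\dots,a_p$ be the columns of $A$, and put $a_j=0$ for all other $j\in\mathbb Z$. Define the *sequential leverages*

$$\rho_j:=a_j^\top\Bigl(\Gamma+\sum_{i>j}a_ia_i^\top\Bigr)^{-1}a_j .$$

This is the signal-to-noise ratio of $\xi_j$ when the earlier innovations are known and the later ones count as noise. It can be small even if $|\Gamma^{-1/2}a_j|$ is not, as happens in (1.2).

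**Assumption 1.** There are constants $c>0$, $L\ge1$ and numbers $\rho\in[n^{-L},n^{-c}]$ such that, for large $n$:

1. $\max_j\rho_j\le\rho$.
2. $\|\Gamma^{-1/2}A\|_2+\|\Gamma^{-1/2}\dot A\|_2+\|\Gamma^{-1/2}\dot\Gamma\Gamma^{-1/2}\|_2\le n^L$.
3. If $\mu$ has finite support, then for some fixed integer $r\ge0$ the matrix with columns $\Gamma^{-1/2}\sum_{l=0}^r(-1)^l\binom rl a_{j+l}$, $j\in\mathbb Z$, has spectral norm at most $L$.

**Theorem 1.** *Under Assumption 1, for all large $n$ and all $\eta\in[\rho^{1/4},1]$, with $t=t(\eta/\sqrt\rho)$,*

$$\sqrt I\le(1+C\eta+Ct)\sqrt J+C\eta\,\|\Sigma^{-1/2}\dot A\|_4\|\Sigma^{-1/2}A\|_4+C\sqrt t\,\|\Sigma^{-1/2}\dot A\|_2+\frac1n. \tag{2.2}$$

*The constant $C$ and the threshold for $n$ depend only on $\mu,q,c,L,r$.*

With four moments, an upper bound on $I$ identifies the score. Indeed,

$$\operatorname{Var}S^G=J+\tfrac14(\mathbb E\xi_1^4-3)\sum_j(a_j^\top Qa_j)^2,$$

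and the sum is at most $\rho\|\Sigma^{1/2}QA\|_2^2\le2\rho J$. Hence

$$\mathbb E(S-S^G)^2=I-J+O(\rho J). \tag{2.3}$$

Now consider the scale model, in which $A_\theta=\sqrt\theta A$, $\theta=\sigma^2$, and $\Gamma$ is known. Put

$$M:=A^\top(AA^\top+\Gamma)^{-1}A,\qquad N:=\operatorname{tr}M^2 .$$

Let $\Theta\subset(0,\infty)$ be a compact interval. Then $J_\theta\asymp N$ on $\Theta$.

For $u\in\Theta$, let $\hat\theta(u)$ be the point of $\Theta$ nearest to $u+S_u^G/J_u$. This is the oracle estimator of [15], with $u$ in place of the unknown value. Fix $u_0\in\Theta$, round $\hat\theta(u_0)$ to a point $\tilde u$ of a grid in $\Theta$ with mesh $N^{-1/2}$, and set

$$\hat\theta_n:=\hat\theta(\tilde u). \tag{2.4}$$

**Theorem 2.** *In the scale model, let Assumption 1 hold at $\theta=1$. Suppose that $N\to\infty$ and*

$$t(\eta/\sqrt\rho)\operatorname{tr}M=o(N)\qquad\text{for every }\eta>0. \tag{2.5}$$

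*Then $I_\theta/J_\theta\to1$ uniformly on $\Theta$. At each interior point $\theta$ there are statistics $\Delta_n\Rightarrow\mathcal N(0,1)$ such that, for bounded $h$,*

$$\log\frac{p_{\theta+h/\sqrt{J_\theta}}}{p_\theta}(Z)=h\Delta_n-\frac{h^2}2+o_{P_\theta}(1).$$

*There is an estimator satisfying $\sqrt{J_\theta}(\hat\theta_n-\theta)=\Delta_n+o_{P_\theta}(1)$ at every such $\theta$. If $\mathbb E\xi_1^4<\infty$, the estimator (2.4) has this property.*

By the convolution and local asymptotic minimax theorems [19, Chapter 8], $1/J_\theta$ is therefore the optimal asymptotic variance. With four moments, knowing $\mu$ brings no first-order gain. With fewer moments, our estimator is a robust version of (2.4) whose centering uses $\mu$.

Other parameters can be treated by joining two nearby parameter values with a path.

**Theorem 3.** *In model (2.1) with $\theta\in[0,1]$, let $q>4$. Suppose that, uniformly in $\theta$, Assumption 1 holds, $J_\theta=O(1)$, and*

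$$\|\Sigma^{-1/2}\dot A\|_4\|\Sigma^{-1/2}A\|_4+\sqrt\rho\,\|\Sigma^{-1/2}\dot A\|_2\le n^{o(1)}. \tag{2.6}$$

*Then $\log(p_1/p_0)(Z)=\log(p^G_1/p^G_0)(Z)+o_{P_0}(1)$. If the log-likelihood ratio has a limit law at $\theta=0$ for Gaussian innovations, it has the same limit law for $\mu$.*

### 2.2. Closed-form expressions and the moment threshold

We return to (1.1). Let $f$ and $g$ be the spectral densities of $X$ and $Y$, normalized so that standard white noise has spectral density one.

**Assumption 2.** The functions $f$ and $g$ are continuous and positive on $(0,\pi]$. As $\lambda\downarrow0$,

$$f(\lambda)\sim c_f\lambda^{2\alpha},\qquad g(\lambda)\sim\tau^2\lambda^{2K},$$

with $c_f,\tau>0$ and real numbers $K>\alpha>-1/2$. With $\Diamond=1/(K-\alpha)$, we have $(\Diamond\wedge4)\beta<1$.

**Theorem 4.** *Under Assumption 2, suppose that $\mathbb E|\xi_1|^q<\infty$ for some $q>2$ with $q\ge\Diamond\wedge4$. Then all conclusions of Theorem 2 hold in model (1.1), and*

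$$I^n_{\sigma^2}(\mu)\sim\begin{cases}
n^{1-\Diamond\beta}\,\sigma^{\Diamond-4}\tau^{-\Diamond}c_f^{\Diamond/2}\,\dfrac{\Diamond(2-\Diamond)}{8\sin(\pi\Diamond/2)},&\Diamond<4,\\[2ex]
n^{1-4\beta}\log n\;\dfrac{2\beta c_f^2}{\pi\tau^4},&\Diamond=4,\\[2ex]
n^{1-4\beta}\,\dfrac1{2\pi}\displaystyle\int_0^\pi\frac{f^2(\lambda)}{g^2(\lambda)}\,d\lambda,&\Diamond>4.
\end{cases} \tag{2.7}$$

*At $\Diamond=2$, the first fraction is read as its limit $1/(2\pi)$.*

**Theorem 5.** *Under Assumption 2, suppose that $\sum_k|\psi_{k+1}-\psi_k|<\infty$ and that $\kappa:=\sup\{s:\mathbb E|\xi_1|^s<\infty\}$ satisfies $2<\kappa\le\Diamond\wedge4$. Then*

$$\limsup_{n\to\infty}\frac{\log I^n_{\sigma^2}(\mu)}{\log n}=1-\kappa\beta .$$

*In particular, (2.7) fails for every such law with $\kappa<\Diamond\wedge4$. If $P(|\xi_1|>x)=x^{-\kappa+o(1)}$, the upper limit is a limit.*

**Corollary 1.** *Suppose that the increments of (1.2) are observed, where $H\in(0,1)$ and $X$ is a linear process with the spectral density $f_H$ of fractional Gaussian noise.*

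*(i) For every $\mu$ with a finite moment of some order above two,*

$$I^n_{\sigma^2}(\mu)\sim n^{\frac1{2H+1}}\sigma^{-\frac{8H+2}{2H+1}}\tau^{-\frac2{2H+1}}\,\frac{H\,\{\sin(\pi H)\Gamma(2H+1)\}^{1/(2H+1)}}{(2H+1)^2\sin(\pi/(2H+1))}.$$

*(ii) Let $q>4$, let the filter have transfer function $\sqrt{f_H}$, and regard $(H,\sigma,\tau)$ as unknown. Consider alternatives satisfying*

$$|H_n-H|+|\sigma_n-\sigma|\lesssim n^{-1/(4H+2)}\log n,\qquad|\tau_n-\tau|\lesssim n^{-1/2},$$

*whose Gaussian laws are mutually contiguous with those at $(H,\sigma,\tau)$. Then the conclusions of Theorem 3 hold for these two parameter sequences. In particular, the local asymptotic normality for $(H,\sigma,\tau)$ in the Gaussian model [16, Theorem 3.4] holds for $\mu$, with the same rate matrices and information matrix.*

The threshold has a simple interpretation. For $\Diamond>2$, an innovation becomes individually visible when its size exceeds $n^\beta$, up to logarithms. There are about $n^{1-\kappa\beta}$ such innovations, and each is informative about $\sigma$. They outweigh the Gaussian information $n^{1-(\Diamond\wedge4)\beta}$ precisely when $\kappa<\Diamond\wedge4$.

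We use stationary noise, which differs from the differenced noise in [15] only through boundary values, and we omit slowly varying factors. We do not determine the constant in the heavy-tailed regime. Nor do we settle the borderline case of exactly two moments when $\Diamond\le2$.

## 3. Examples

*Prices on a tick grid*: Take $H=1/2$ and $X_i=\xi_i=\pm1$ in (1.2). Without noise, $\sigma$ is known exactly. For every $\tau>0$, the optimal asymptotic variance for $\sigma^2$ is $8\tau\sigma^3n^{-1/2}$, and (2.4) attains it. Knowledge of the lattice structure does not improve this constant.

*Long memory under large measurement error*: Suppose that $\sigma X_i+\tau n^\beta\varepsilon_i$ is observed, where $X$ is FARIMA$(0,H-\frac12,0)$ with $H\in(1/2,1)$, and $\beta<1/4$. Here $\Diamond=2/(2H-1)$. For standardized Student innovations with $\kappa>2$ degrees of freedom, Theorems 4 and 5 give

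$$I^n_{\sigma^2}(\mu)=n^{1-\beta\min\{4,\ 2/(2H-1),\ \kappa\}+o(1)}.$$

For $\kappa=3$, the elbow found in [15] at $H=3/4$ moves to $H=5/6$. Above $5/6$ the Gaussian formula holds with its exact constant. Below $5/6$ even its exponent is wrong.

*Many small random effects*: Let $Z=\sigma p^{-1/2}W\xi+\tau\varepsilon$ with $\tau$ known and $p\ge n^{1+c}$. Suppose that the deterministic design $W$ has bounded entries, $\|W\|_\infty^2\lesssim p$ and $\|W\|_2^2\gtrsim np$. Then $\rho_j\lesssim n/p$ and $N\asymp\operatorname{tr}M\asymp n$, and Assumption 1 holds with $r=0$. The Gaussian estimator (2.4) is thus efficient for every effect distribution with four moments.

## Appendix: Proofs

### A.1. Auxiliary results for Theorem 1

The first lemma is the central estimate. It applies when the Gaussian part carries a fixed share of the variance in every direction.

**Lemma A.1.** *Let $Z=G+\sum_jA_j\zeta_j$ be a finite sum, where $G\sim\mathcal N(0,\Gamma)$ and the centered vectors $\zeta_j\in\mathbb R^m$ are all independent. Let $\Gamma$ and $A=(A_1,A_2,\dots)$ depend smoothly on $\theta$, and define $S^G,J$ from $\Sigma=\operatorname{Cov}Z$. At the parameter value considered, suppose that*

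$$\Gamma=\mathrm{id},\qquad\|A\|_\infty\le L_0,\qquad\mathbb E|\zeta_j|^2\le L_0,\qquad|\zeta_j|\le B,$$

*and that every column of $A$ has length at most $\eta/B$, where $\eta\le L_0$. Then*

$$\|S-S^G\|_{L^2}\le e:=C(m,L_0)\,\eta\,\bigl(\sqrt J+\|\dot A\|_4\|A\|_4\bigr),\qquad\sqrt I\le\sqrt J+e .$$

*Proof.* Let $a_{js}$ be the $s$th column of $A_j$, and put $\tilde a_{js}=\mathbb E[\zeta_{js}Z]$. The defect in Stein's identity is

$$\mathcal D_{js}(F):=\mathbb E\bigl[\zeta_{js}F(Z)-\partial_{\tilde a_{js}}F(Z)\bigr].$$

Let $\varphi$ be a function and $v$ a vector field, both smooth with compact support. Gaussian integration by parts in $G$ gives

$$\partial_\theta\mathbb E\varphi(Z)=\tfrac12\mathbb E\operatorname{tr}(\dot\Sigma\nabla^2\varphi)+\sum_{j,s}\mathcal D_{js}(\partial_{\dot a_{js}}\varphi),$$

$$\mathbb E\bigl[\langle Z,v\rangle-\operatorname{div}(\Sigma v)\bigr]=\sum_{j,s}\mathcal D_{js}(\langle a_{js},v\rangle).$$

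For $v(z)=\frac12(\varphi Qz+\Sigma^{-1}\dot\Sigma\nabla\varphi)$, the left side of the second identity is $\mathbb E[\varphi S^G]-\frac12\mathbb E\operatorname{tr}(\dot\Sigma\nabla^2\varphi)$. Subtracting,

$$\mathbb E[\varphi\,(S-S^G)]=\sum_{j,s}\mathcal D_{js}\Bigl(\partial_{\dot a_{js}-\frac12\dot\Sigma\Sigma^{-1}a_{js}}\varphi-\tfrac12\langle Qa_{js},z\rangle\varphi\Bigr). \tag{A.1}$$

Let $\mathcal H_k(w)$ be the $k$th multiple Wiener integral of a tensor $w$ with respect to $G$. We use the following standard facts [12, Chapter 2]:

$$\mathbb E\mathcal H_k(w)^2\le k!\,|w|^2,\qquad e^{\langle x,G\rangle-|x|^2/2}=\sum_{k\ge0}\frac{\mathcal H_k(x^{\otimes k})}{k!},$$

$$\mathbb E[\partial_yF(G)\,\mathcal H_k(w)]=\mathbb E[F(G)\,\mathcal H_{k+1}(y\otimes w)],\qquad\langle y,G\rangle\mathcal H_k(w)=\mathcal H_{k+1}(y\otimes w)+\partial_y\mathcal H_k(w).$$

Let $\zeta_j'$ be an independent copy of $\zeta_j$, let $\mathbb E'$ integrate over it, and put $x_j=A_j(\zeta_j'-\zeta_j)$. Exchanging the two copies and then shifting $G$ yields

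$$\mathbb E[\zeta_{js}F(Z)]=\mathbb E[\zeta'_{js}F(Z+x_j)]=\mathbb E\bigl[F(Z)\,\zeta'_{js}\,e^{\langle x_j,G\rangle-|x_j|^2/2}\bigr].$$

Expand the exponential and apply $\mathbb E'$. The term $k=0$ vanishes, and the term $k=1$ is $\langle\tilde a_{js},G\rangle$. Therefore

$$\mathcal D_{js}(F)=\mathbb E\Bigl[F(Z)\sum_{k\ge2}\frac1{k!}\,\mathbb E'\bigl[\zeta'_{js}\mathcal H_k(x_j^{\otimes k})\bigr]\Bigr]. \tag{A.2}$$

Fix $k\ge2$ and $s,s_1,\dots,s_k\in\{1,\dots,m\}$, and abbreviate

$$w_j=a_{js_1}\otimes\dots\otimes a_{js_k},\qquad r_j=\mathbb E'\Bigl[\zeta'_{js}\prod_{l=1}^k(\zeta'_{js_l}-\zeta_{js_l})\Bigr].$$

Since $\mathbb E'\zeta'_{js}=0$, we may subtract from the product its value at $\zeta_j'=0$. This gives $|r_j|\le L_0k(2B)^{k-1}$.

By (A.1) and (A.2), $S-S^G$ is the conditional expectation given $Z$ of the sum, over $k,s,s_1,\dots,s_k$, of

$$\frac1{k!}\sum_jr_j\Bigl\{\mathcal H_{k+1}\bigl((\dot a_{js}-y_j)\otimes w_j\bigr)-\tfrac12\partial_{Qa_{js}}\mathcal H_k(w_j)-\tfrac12\langle Qa_{js},A\zeta\rangle\mathcal H_k(w_j)\Bigr\}, \tag{A.3}$$

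where $y_j=\frac12(\dot\Sigma\Sigma^{-1}+Q)a_{js}$. As $\mathrm{id}\le\Sigma\lesssim\mathrm{id}$, we have

$$\sum_j|y_j|^2+\sum_j|Qa_{js}|^2+\mathbb E\sum_j\langle Qa_{js},A\zeta\rangle^2\lesssim J. \tag{A.4}$$

For scalars or tensors $z_j$, one has $|\sum_jz_j\otimes a_{js_l}|^2\le\|A\|_\infty^2\sum_j|z_j|^2$. Applying this to one factor of $w_j$ and bounding the lengths of the others,

$$\Bigl|\sum_jr_jz_j\otimes w_j\Bigr|\lesssim k(2\eta)^{k-1}\Bigl(\sum_j|z_j|^2\Bigr)^{1/2}.$$

With (A.4), this controls the terms of (A.3) containing $y_j$ or $A\zeta$.

The derivative term in (A.3) is a sum of $k$ integrals of order $k-1$. In each, one factor of $w_j$ is contracted with $Qa_{js}$. At least one factor remains because $k\ge2$. The same argument therefore bounds each tensor by a multiple of $k(2\eta)^{k-1}\sqrt J$.

For the remaining term, Cauchy–Schwarz gives

$$\Bigl|\sum_jr_j\dot a_{js}\otimes w_j\Bigr|^2\lesssim k^2(2\eta)^{2k-2}\sum_{i,j}|\langle\dot a_{is},\dot a_{js}\rangle\langle a_{is_1},a_{js_1}\rangle|\le k^2(2\eta)^{2k-2}\|\dot A\|_4^2\|A\|_4^2 .$$

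Integrating first over $G$, we conclude that

$$\|S-S^G\|_{L^2}\lesssim\bigl(\sqrt J+\|\dot A\|_4\|A\|_4\bigr)\sum_{k\ge2}m^{k+1}k^2\frac{\sqrt{(k+1)!}}{k!}(2\eta)^{k-1}.$$

The series is $O(\eta)$. Finally, $I=J+\mathbb E[S(S-S^G)]\le J+e\sqrt I$, which implies the second assertion. ∎

Call a law on $\mathbb R^m$ *standardized* if it has mean zero and identity covariance. Call it *$k$-rich* if no nonzero polynomial of degree at most $k$ vanishes on its support.

**Lemma A.2.** *Let $\bar\mu$ be standardized and $k$-rich, with $k\ge2$. Then $\bar\mu=\frac12(\mu_0+\mu_1)$ for standardized laws $\mu_0,\mu_1$, where $\mu_0$ has compact support. Moreover, there are $\delta\in(0,1)$ and a finitely supported law $\nu$ such that $\mu_0$ and $\nu*\mathcal N(0,\delta\,\mathrm{id})$ have the same moments up to order $k$.*

*Proof.* Since the space of polynomials of degree at most $k$ is finite-dimensional, the restriction of $\bar\mu$ to some ball $B_{R_0}$ is $k$-rich. For $R>R_0$, let $P_R$ be the polynomial of degree at most two satisfying

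$$\int_{B_{R_0}}P_RP\,d\bar\mu=\int_{B_R^c}P\,d\bar\mu\qquad\text{whenever }\deg P\le2 .$$

Then $P_R\to0$ as $R\to\infty$. For large $R$, take $\mu_0=(\mathbf 1_{B_R}+P_R\mathbf 1_{B_{R_0}})\bar\mu$ and $\mu_1=2\bar\mu-\mu_0$. Both are standardized probability measures, and $\mu_0$ is $k$-rich.

The vector of moments of $\mu_0$ of orders $1,\dots,k$ is interior to the convex hull of the moment vectors of point masses. Otherwise a supporting hyperplane would give a nonzero, nonnegative polynomial with $\mu_0$-integral zero.

Let $\Delta$ be the Laplacian. For small $\delta$, the functional $P\mapsto\int e^{-\delta\Delta/2}P\,d\mu_0$ on polynomials of degree at most $k$ is therefore integration against a finitely supported law $\nu$. This law has the required property. ∎

**Lemma A.3.** *Consider two families of the form $X+u\dot X+(\mathrm{id}+u\dot\Gamma/2)\varepsilon$, $|u|\le n^{-3L}$. Here $\varepsilon\sim\mathcal N(0,\mathrm{id}_n)$ is independent of $(X,\dot X)$, and $\|\dot X\|_{L^q}+\|\dot\Gamma\|_2\lesssim n^L$. Denote their densities by $p_u,p_u'$ and their informations at zero by $I,I'$. There is $D=D(L,q)$ such that*

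$$\sup_u\|p_u-p'_u\|_{L^1}\lesssim n^{-D}\quad\Longrightarrow\quad|\sqrt I-\sqrt{I'}|=o(1/n).$$

*Proof.* Given $(X,\dot X)$, each family is Gaussian, with score $\langle\dot X,\varepsilon\rangle+\frac12(\varepsilon^\top\dot\Gamma\varepsilon-\operatorname{tr}\dot\Gamma)$ at zero. By Jensen's inequality, $\mathbb E|S|^q$ and $\|\partial_u^2p_u\|_{L^1}$ are $O(n^{C})$ for some $C=C(L,q)$. A difference quotient with step $n^{-D/2}$ then gives $\|\dot p_0-\dot p_0'\|_{L^1}\lesssim n^{C-D/2}$.

Put $\varphi=S\mathbf 1\{|S|\le R\}$ with $R=n^{(C+3)/(q-2)}$. Then $I=\mathbb E\varphi^2+O(n^{-3})$, and

$$\mathbb E\varphi^2=\int\varphi\,\dot p_0\le\sqrt{I'}\,\bigl(\mathbb E\varphi^2+R^2\|p_0-p_0'\|_{L^1}\bigr)^{1/2}+R\|\dot p_0-\dot p_0'\|_{L^1}.$$

For large $D$ this gives $\sqrt I\le\sqrt{I'}+o(1/n)$. Now exchange the two families. ∎

We also use the matrix Hoeffding inequality [17, Theorem 1.3]. For independent $\omega_j\in\{0,1\}$ and deterministic symmetric $n\times n$ matrices $P_j$, it states that

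$$P\Bigl(\Bigl\|\sum_j(\omega_j-\mathbb E\omega_j)P_j\Bigr\|_\infty\ge x\Bigr)\le2n\exp\Bigl(-\frac{x^2}{8\|\sum_jP_j^2\|_\infty}\Bigr). \tag{A.5}$$

If $P_j\ge0$, $\sum_jP_j\le\mathrm{id}$ and $\|P_j\|_\infty\lesssim\rho$, the right side is negligible for $x=\rho^{1/4}$.

### A.2. Proof of Theorem 1

Take $D$ from Lemma A.3 and fix an integer $k\ge2$ with $c(k-1)/2\ge D+2L$. After a linear transformation, $\Gamma=\mathrm{id}$ at the parameter value considered.

**(I) Reduction to rich innovations.** We claim that the model can be rewritten as $Z=\sum_jA_jx_j+Y$, with $x_j\in\mathbb R^m$ i.i.d. from a standardized $k$-rich law $\bar\mu$. Here $m$ and $\bar\mu$ do not depend on $n$, again $\Gamma=\mathrm{id}$, and

$$\|\Sigma_j^{-1/2}A_j\|_2^2\lesssim\rho,\qquad\Sigma_j:=\mathrm{id}+\sum_{i>j}A_iA_i^\top. \tag{A.6}$$

If $\mu$ has infinite support, take $m=1$ and $\bar\mu=\mu$.

Otherwise, group the columns into consecutive blocks $A_j$ of length $m=kr\vee1$, padding with zeros. Let $E\subset\mathbb R^m$ be the orthogonal complement of the polynomial sequences of degree less than $r$, and let $\Pi$ project onto $E$. The space $E$ is spanned by the shifts of the $r$th difference pattern. Part 3 of Assumption 1 therefore gives

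$$b\sum_jA_j\Pi A_j^\top\le\tfrac12\mathrm{id}$$

for a constant $b\in(0,1)$. Add an independent $\mathcal N(0,b\Pi)$ vector to each block of innovations, and subtract $b\sum_jA_j\Pi A_j^\top$ from the noise covariance. This leaves the law of $Z$ unchanged for all nearby parameter values.

The new block law has support $(\operatorname{supp}\mu)^m+E$. To see that it is $k$-rich, take two atoms $z_0\ne z_1$ of $\mu$ and split the coordinates into $k$ groups of size $r$; the case $r=0$ is trivial. Suppose that a nonzero polynomial of degree $d\le k$ vanishes on the support. Form its $d$-fold difference at $(z_0,\dots,z_0)$ along $v_1,\dots,v_d$, where $v_l$ either lies in $E$ or is $z_1-z_0$ times a coordinate vector from group $l$. All points involved lie in the support, so the leading $d$-linear form vanishes at $(v_1,\dots,v_d)$. The admissible $v_l$ span $\mathbb R^m$, since a polynomial of degree less than $r$ with $r$ zeros is zero. The leading form thus vanishes identically, a contradiction.

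Before the modification,

$$1+\|\Sigma_j^{-1/2}A_j\|_2^2\le\frac{\det\Sigma_{j-1}}{\det\Sigma_j}\le(1+\rho)^m .$$

The modification, followed by standardizing the blocks and whitening the noise, preserves this bound on the leverages and the bounds in part 2 of Assumption 1 up to constants. It also changes the Schatten norms in (2.2) by bounded factors only. This proves the claim.

In the finite-support case, $\bar\mu$ has Gaussian tails, so its tail function is negligible at $\eta/\sqrt\rho\ge\rho^{-1/4}$. In both cases we may therefore take $t=\mathbb E|x_1|^2\mathbf 1\{|x_1|>\eta/\sqrt\rho\}$.

The information depends only on $A,\dot A,\dot\Gamma$ and the innovation law. We compute it at $u=0$ in the family

$$Z_u=\sum_j(A_j+u\dot A_j)x_j+(\mathrm{id}+u\dot\Gamma/2)\varepsilon,\qquad|u|\le n^{-3L}.$$

**(II) Creating a Gaussian component.** Apply Lemma A.2 and let $\omega_j$ be independent fair coins. If $\omega_j=0$, let $x_j=x_j'\sim\mu_1$. If $\omega_j=1$, let $x_j\sim\mu_0$, and let $x_j'$ be the sum of a $\nu$-distributed vector and an independent $\sqrt\delta g_j$, with $g_j$ standard normal. Define $Z_u'$ using the $x_j'$.

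First take $u=0$. Replace $x_j$ by $x'_j$ one index at a time, starting from the largest. When index $j$ is reached, condition on everything except its innovation, $\varepsilon$ and $(g_i)_{i>j}$. The Gaussian part then has covariance

$$\Gamma_j=\mathrm{id}+\delta\sum_{i>j}\omega_iA_iA_i^\top .$$

Apply (A.5) with $P_i=\Sigma_j^{-1/2}A_iA_i^\top\Sigma_j^{-1/2}$ for $i>j$. By (A.6), we get $\Gamma_j\ge\frac\delta4\Sigma_j$ outside an event of negligible probability, uniformly in $j$.

Expand the Gaussian density, shifted by $A_jx$, to order $k$ in $x$. The remainder has $L^1$ norm $O(|\Gamma_j^{-1/2}A_jx|^{k+1})$. As the first $k$ moments match, the replacement changes the density in $L^1$ by at most a multiple of

$$\mathbb E\min\bigl(1,\|\Gamma_j^{-1/2}A_j\|_2^{k+1}\bigr)\lesssim\rho^{(k-1)/2}\|A_j\|_2^2 .$$

On the exceptional event we used $\min(1,y^{k+1})\le y^2$ and $\Gamma_j\ge\mathrm{id}$. The sum over $j$ is $O(n^{-D})$, however large $p$ is.

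For $|u|\le n^{-3L}$, the matrices $\Sigma_j$ change by $O(n^{-L})$ and the $A_j$ by $O(n^{-2L})$. Thus (A.6) and the preceding argument hold uniformly in $u$. The Marcinkiewicz–Zygmund inequality gives $\|\dot Ax\|_{L^q}\lesssim\|\dot A\|_2$, and likewise for $x'$. Lemma A.3 now yields

$$\sqrt I\le\sqrt{I'}+o(1/n).$$

**(III) Revealing the large innovations.** Put $B=\eta/\sqrt\rho$. Call $j$ *large* if $\omega_j=0$ and $|x_j'|>B$. Let $\mathcal F$ record the coins, the large indices and the values of their innovations. Its law does not depend on $u$, so $I'\le\mathbb EI^{\mathcal F}$, where $I^{\mathcal F}$ is the conditional information.

Given $\mathcal F$, we can write

$$x_j'=m_j+\zeta_j+\omega_j\sqrt\delta\,g_j,\qquad m_j=\mathbb E[x_j'\mid\mathcal F].$$

The $\zeta_j$ are conditionally independent and centered, have bounded conditional second moments, and satisfy $|\zeta_j|\le2B$ for large $n$.

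The conditional covariance $V_j$ of $x_j'$ is zero if $j$ is large. Otherwise $\|V_j-\mathrm{id}\|_\infty\lesssim t$, because $\mu_1$ is standardized and $\mu_1\le2\bar\mu$. Also $P(j\text{ is large})\lesssim t$, and the $m_j$ are independent and centered with $\mathbb E|m_j|^2\lesssim t$. With $V=\operatorname{diag}(V_j)$, the random variable

$$R:=\Bigl|\Sigma^{-1/2}\sum_j\dot A_jm_j\Bigr|+\|\Sigma^{-1/2}\dot A(V-\mathrm{id})\|_2$$

therefore satisfies

$$\mathbb ER^2\lesssim t\,\|\Sigma^{-1/2}\dot A\|_2^2. \tag{A.7}$$

Let $\Sigma^{\mathcal F}$ be the conditional covariance of $Z'$, and $\Gamma^{\mathcal F}$ that of its Gaussian part. Apply (A.5) to the coins and to the indicators of the large indices. Outside an event of negligible probability,

$$\Gamma^{\mathcal F}\ge\tfrac\delta4\Sigma,\qquad\|\Sigma^{-1/2}\Sigma^{\mathcal F}\Sigma^{-1/2}-\mathrm{id}\|_\infty\lesssim t+\rho^{1/4}. \tag{A.8}$$

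The difference $\dot\Sigma^{\mathcal F}-\dot\Sigma$ is $\dot A(V-\mathrm{id})A^\top$ plus its transpose. On the event (A.8), the conditional Gaussian information hence satisfies

$$\sqrt{J^{\mathcal F}}\le(1+Ct+C\eta)\sqrt J+CR .$$

On the same event, Lemma A.1 applies to the conditionally centered family after whitening by $\Gamma^{\mathcal F}$. The moving conditional mean adds a location score, whose $L^2$ norm is at most $|(\Gamma^{\mathcal F})^{-1/2}\sum_j\dot A_jm_j|\lesssim R$. Consequently,

$$\sqrt{I^{\mathcal F}}\le(1+Ct+C\eta)\sqrt J+C\eta\|\Sigma^{-1/2}\dot A\|_4\|\Sigma^{-1/2}A\|_4+CR .$$

The complement of (A.8) contributes negligibly to $\mathbb EI^{\mathcal F}$. This follows from Hölder's inequality and the polynomial $L^q$ bound on the complete-data score in Lemma A.3. Taking $L^2$ norms and using (A.7) proves (2.2). ∎

### A.3. Proofs of Theorems 2 and 3

The next lemma is a simple case of the invariance principle of Rotar' [14].

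**Lemma A.4.** *Let $y$ have independent centered coordinates with bounded $q$th moments, and let $R=(r_{ij})$ be symmetric with $\|R\|_2=O(1)$. Suppose that*

$$\max_j\sum_ir_{ij}^2\to0,\qquad\sum_jr_{jj}^2\,\mathbb Ey_j^4\to0,$$

*where $j$ ranges over the non-Gaussian coordinates. Replacing $y$ by a Gaussian vector with the same covariance changes the characteristic function of $y^\top Ry$ by $o(1)$ at every point.*

*Proof.* The two forms have the same mean. After centering, the second condition allows us to delete the diagonal terms of the non-Gaussian coordinates. The form is then affine in each such coordinate. Replace these one at a time. With $s=q\wedge3$, Taylor's formula and the Marcinkiewicz–Zygmund inequality bound the total error by a multiple of $\sum_j(\sum_ir_{ij}^2)^{s/2}=o(1)$. ∎

**Lemma A.5.** *Let $p_s$, $s\in[0,1]$, be a model of the form (2.1), with scores $S_s$. Let $\Lambda_s(z)$ be continuously differentiable in $s$, with $\Lambda_0=0$. If*

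$$\int_0^1\mathbb E_s|S_s-\dot\Lambda_s|\,ds\to0,\qquad\sup_s|\Lambda_s|=O_{P_0}(1),$$

*then $\log(p_1/p_0)=\Lambda_1+o_{P_0}(1)$.*

*Proof.* Integrate $\partial_s(p_se^{-\Lambda_s})=(S_s-\dot\Lambda_s)p_se^{-\Lambda_s}$ over $s$. For each fixed $R$, this shows that the integral of $|p_1e^{-\Lambda_1}-p_0|$ over $\{\sup_s|\Lambda_s|\le R\}$ tends to zero. ∎

When $\mathbb E\xi_1^4=\infty$, the Gaussian score has infinite variance. We replace it by a multivariate version of Huber's function. In the scale model, discard zero columns. For $u\in\Theta$ put

$$W=A^\top\Sigma_u^{-1}Z,\qquad M_u=A^\top\Sigma_u^{-1}A,$$

and let $b_j$ be the columns of $M_u$. Then $S^G_u=\frac12|W|^2-\text{const}$, and

$$\|M_u\|_\infty\lesssim1,\qquad|b_j|^2\lesssim\rho,\qquad\sum_j|b_j|^2=2J_u .$$

Moreover, $\operatorname{Cov}_\theta W$ lies between $(1\wedge\theta/u)M_u$ and $(1\vee\theta/u)M_u$. With $\gamma=((q\wedge4)-2)/8$, define

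$$\mathcal C=\{w:|\langle w,b_j\rangle|\le|b_j|^{1-\gamma}\text{ for all }j\},\qquad\Phi(w)=\tfrac12|w|^2-\tfrac12\operatorname{dist}^2(w,\mathcal C),$$

and set $U_u=\Phi(W)$. The gradient $\nabla\Phi$ is the projection onto the convex set $\mathcal C$, so it is 1-Lipschitz.

**Lemma A.6.** *Under the assumptions of Theorem 2, uniformly in $u,\theta\in\Theta$,*

$$\partial_\theta\mathbb E_\theta U_u=J_u+o(N),\qquad\operatorname{Var}_\theta U_u\lesssim N .$$

*If $u-\theta\to0$, then $\operatorname{Var}_\theta U_u\sim J_\theta$ and $(U_u-\mathbb E_\theta U_u)/\sqrt{J_\theta}\Rightarrow\mathcal N(0,1)$.*

*Proof.* Let $\xi_j^\circ$ be the centered version of $\xi_j\mathbf 1\{|\xi_j|\le|b_j|^{-1/2}\}$, and let $\xi_j^*=\xi_j-\xi_j^\circ$. Put $W^*=\sqrt\theta\sum_jb_j\xi_j^*$ and $W^\circ=W-W^*$. Then

$$\mathbb E(\xi_j^*)^2\lesssim|b_j|^{4\gamma},\qquad\mathbb E(\xi_j^\circ)^4\lesssim|b_j|^{-1},\qquad\mathbb E|W^*|^2=o(N).$$

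The projection of $W^\circ$ on any unit vector is a Gaussian variable plus independent bounded centered terms, with bounded total variance. By Rosenthal's inequality, all its moments are bounded. Thus $P(W^\circ\notin\mathcal C)\lesssim\sum_j|b_j|^{l\gamma}$ for every fixed $l$, so this probability is negligible. Also $\mathbb E|W^\circ|^8\lesssim n^4$, since $W^\circ$ lies in a subspace of dimension at most $n$. It follows that $\operatorname{dist}(W^\circ,\mathcal C)$ is negligible in $L^4$.

We have

$$\partial_\theta\mathbb E_\theta U_u=\frac1{2\sqrt\theta}\,\mathbb E\langle\nabla\Phi(W),M_u\xi\rangle .$$

Replacing $\nabla\Phi(W)$ by $W$ gives exactly $J_u$. Since $|W-\nabla\Phi(W)|\le|W^*|+\operatorname{dist}(W^\circ,\mathcal C)$, the error is $o(N)$ by Cauchy–Schwarz.

Next we show that $F=\Phi(W)-\Phi(W^\circ)$ has variance $o(N)$. Write $Y=\Gamma^{1/2}\varepsilon$. The Efron–Stein and Gaussian Poincaré inequalities give

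$$\operatorname{Var}F\le\mathbb E|\nabla_\varepsilon F|^2+\sum_j\mathbb E(F-F_j)^2, \tag{A.9}$$

whenever $F_j$ does not depend on $\xi_j$. Here $|\nabla_\varepsilon F|\lesssim|W^*|$.

Put $v_j=\langle b_j,\nabla\Phi(W)-\nabla\Phi(W^\circ)\rangle$, so that $\sum_jv_j^2\lesssim|W^*|^2$. Define $F_j$ and $\tilde v_j$ by setting $\xi_j^\circ=\xi_j^*=0$ in $F$ and $v_j$. Since $\nabla\Phi$ is 1-Lipschitz with values in $\mathcal C$,

$$|F-F_j|\lesssim|\xi_j^*||b_j|^{1-\gamma}+|\xi_j^\circ\tilde v_j|+(\xi_j^\circ)^2|b_j|^2,\qquad|\tilde v_j-v_j|\lesssim|b_j|^2(|\xi_j^\circ|+|\xi_j^*|).$$

As $\tilde v_j$ is independent of $\xi_j$, (A.9) yields

$$\operatorname{Var}F\lesssim\mathbb E|W^*|^2+\sum_j\bigl(|b_j|^{2+2\gamma}+|b_j|^3\bigr)=o(N).$$

After centering, $U_u$ therefore differs from $\frac12|W^\circ|^2$ by $o(\sqrt N)$ in $L^2$. The variance of this quadratic form is

$$\tfrac12\|\operatorname{Cov}W^\circ\|_2^2+O\Bigl(\sum_j|b_j|^3\Bigr).$$

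Since $\operatorname{Var}\xi_j^\circ\to1$ uniformly in $j$, this is $O(N)$, and it is equivalent to $J_\theta$ when $u-\theta\to0$.

Lemma A.4 applies to $|W^\circ|^2/\sqrt N$: its $j$th row sum of squares is $O(|b_j|^2/N)$, and its diagonal sum is $O(\sum_j|b_j|^3/N)$. The Gaussian counterpart is asymptotically normal, because $\|\operatorname{Cov}W^\circ\|_\infty\lesssim1$ and $N\to\infty$. ∎

*Proof of Theorem 2.* The leverages at $\theta$ are at most $(\theta\vee1)\rho$, so Assumption 1 holds uniformly on $\Theta$. In (2.2), the product of the 4-norms is $O(\sqrt N)$, and $\|\Sigma^{-1/2}\dot A\|_2^2\lesssim\operatorname{tr}M$. Letting $\eta\to0$ slowly and using (2.5), we obtain $I_\theta\le J_\theta+o(N)$ uniformly.

Since $\operatorname{Cov}_\theta(S_\theta,U_u)=\partial_\theta\mathbb E_\theta U_u$, Lemma A.6 shows that, whenever $u-\theta\to0$,

$$0\le\mathbb E_\theta\bigl(S_\theta-U_u+\mathbb E_\theta U_u\bigr)^2=I_\theta-J_\theta+o(N)\le o(N). \tag{A.10}$$

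This proves $I_\theta\sim J_\theta$ uniformly.

Put $\Delta_n=(U_\theta-\mathbb E_\theta U_\theta)/\sqrt{J_\theta}$. By (A.10) and Lemma A.6, the score along the path $s\mapsto\theta+sh/\sqrt{J_\theta}$ is $h\Delta_n-sh^2+o_{L^2}(1)$, uniformly in $s\in[0,1]$. Lemma A.5 with $\Lambda_s=sh\Delta_n-s^2h^2/2$ gives local asymptotic normality.

Define $\hat\theta(u)$ as the minimizer of $|U_u-\mathbb E_\vartheta U_u|$ over $\vartheta\in\Theta$. By Lemma A.6, for deterministic $u$,

$$\hat\theta(u)-\theta=\frac{U_u-\mathbb E_\theta U_u}{J_u}+o_P(N^{-1/2})=O_P(N^{-1/2}).$$

If $u\to\theta$, (A.10) gives $\sqrt{J_\theta}(\hat\theta(u)-\theta)=\Delta_n+o_P(1)$.

Now use Le Cam's discretization, as in (2.4). With probability arbitrarily close to one, $\tilde u$ belongs to a set of boundedly many deterministic points, all tending to $\theta$. The expansion therefore also holds for $\hat\theta(\tilde u)$.

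If $\mathbb E\xi_1^4<\infty$, Lemma A.6 holds for $\Phi(w)=|w|^2/2$ by the same calculation without truncation. As $\mathbb E_\vartheta S_u^G=(\vartheta-u)J_u$, the resulting estimator is (2.4). ∎

*Proof of Theorem 3.* Take $\eta=\rho^\gamma$ with $0<\gamma\le1/4$ so small that $(q-2)(1/2-\gamma)>1$. Then $t\lesssim\rho^{1+c'}$ for some $c'>0$. By (2.2) and (2.6), $I_\theta\le J_\theta+o(1)$. Hence (2.3) gives $\sup_\theta\mathbb E_\theta(S_\theta-S_\theta^G)^2\to0$.

Boundedness of $J_\theta$ implies $\Sigma_\theta\asymp\Sigma_0$ and $\|\Sigma_0^{-1/2}(\Sigma_\theta-\Sigma_0)\Sigma_0^{-1/2}\|_2=O(1)$. Thus $S_\theta^G$ has bounded mean and variance under $P_0$, and $\int_0^1|S_\theta^G|\,d\theta=O_{P_0}(1)$. Lemma A.5 with $\Lambda_\theta=\log(p_\theta^G/p_0^G)$ proves the first assertion.

Up to a constant, $\Lambda_1$ is a quadratic form in $(\xi,\varepsilon)$ with bounded Frobenius norm. Since $|\Sigma_0^{-1/2}a_j|^2\le\rho$, both quantities in Lemma A.4 are $O(\rho)$. This proves the second assertion. ∎

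### A.4. Proofs for Section 2.2

Write $T_n(\cdot)$ for Toeplitz matrices, and let $\ell_1\ge\dots\ge\ell_n$ be the eigenvalues of $T_n(g)^{-1}T_n(f)$. The next lemma lets us evaluate the Gaussian information under Assumption 2.

**Lemma A.7.** *For $i\ge\log^3n$, we have $\ell_i\lesssim(n/i)^{2/\Diamond}$. Uniformly for $\log^3n\le i\le n/\log n$,*

$$\ell_i\sim c_f\tau^{-2}(\pi i/n)^{-2/\Diamond}.$$

*The empirical distribution of the $\ell_i$ converges to the law of $(f/g)(\lambda)$, with $\lambda$ uniform on $(0,\pi)$.*

*Proof.* For a unit vector $x$, put $P(\lambda)=\sum_kx_ke^{ik\lambda}$. Then $|P|^2\le n$, so the interval $|\lambda|<1/n$ carries at most $1/\pi$ of the probability measure $|P|^2d\lambda/2\pi$. Consequently,

$$T_n(f)\ge n^{-C}\mathrm{id},\qquad T_n(g)\ge n^{-C}\mathrm{id}. \tag{A.11}$$

Both $f$ and $g$ belong to $L^s$ for some $s>1$. If a set $E$ has mass at most $n^{-D}$, with $D$ large enough, Hölder's inequality therefore gives

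$$\frac1{2\pi}\int_E(f+g)|P|^2\le\frac1n\,x^\top T_n(g)x .$$

By [10, Theorem 1], the matrix $T_n(\mathbf 1_{[-v,v]})$ has $O(\log n\,\log(1/\epsilon))$ eigenvalues in $(\epsilon,1-\epsilon)$, uniformly in $v\in(0,\pi)$ and $\epsilon<1/2$. Its spectrum lies in $[0,1]$ and its trace is $nv/\pi$. Take $\epsilon=n^{-D}$, and apply the Courant–Fischer principle on the spectral subspaces for $[1-\epsilon,1]$ and $[0,\epsilon]$. This gives

$$\ell_i\ge(1-1/n)\inf_{(0,v]}f/g\qquad\text{for }i\le nv/\pi-C\log^2n,$$

$$\ell_i\le\sup_{[v,\pi]}f/g+1/n\qquad\text{for }i\ge nv/\pi+C\log^2n .$$

The first two assertions follow.

The number of $\ell_i$ exceeding $y$ is the number of positive eigenvalues of $T_n(f-yg)$. By Szegő's theorem for real integrable symbols [18], the empirical spectral law of this matrix converges to the law of $f-yg$. This proves the last assertion. ∎

*Proof of Theorem 4.* The Gaussian information is

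$$J_{\sigma^2}=\frac12\sum_{i=1}^n\Bigl(\frac{n^{-2\beta}\ell_i}{1+\sigma^2n^{-2\beta}\ell_i}\Bigr)^2 .$$

The indices below $\log^3n$ contribute $O(\log^3n)$. For $\Diamond<4$, Lemma A.7 and dominated convergence give

$$J_{\sigma^2}\sim\frac n{2\pi\sigma^4}\bigl(\sigma^2n^{-2\beta}c_f\tau^{-2}\bigr)^{\Diamond/2}\int_0^\infty\frac{dx}{(1+x^{2/\Diamond})^2},$$

and the integral equals $\pi\Diamond(2-\Diamond)/(4\sin(\pi\Diamond/2))$.

For $\Diamond=4$, the leading contribution is $n^{1-4\beta}c_f^2(2\pi\tau^4)^{-1}\sum1/i$, summed over $n^{1-4\beta}\le i\le n/\log n$. The other indices contribute $O(n^{1-4\beta}\log\log n)$.

For $\Diamond>4$, the values $\ell_i^2$ with $i\ge\log^3n$ are uniformly integrable, so the last part of Lemma A.7 applies. In all three cases, $J_{\sigma^2}$ is equivalent to the right side of (2.7).

It remains to check the hypotheses of Theorem 2, with $\Gamma=T_n(g)$ and $a_j=n^{-\beta}(\psi_{i-j})_{i=1}^n$. Put

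$$w_n:=\int_0^\pi\log(1+n^{-2\beta}\lambda^{-2/\Diamond})\,d\lambda\asymp\begin{cases}n^{-\Diamond\beta},&\Diamond<2,\\ n^{-2\beta}\log n,&\Diamond=2,\\ n^{-2\beta},&\Diamond>2.\end{cases}$$

Lemma A.7 gives $\operatorname{tr}M\lesssim nw_n$.

The leverages do not depend on $\mu$, so we compute them for Gaussian innovations and $\sigma=1$. Then

$$\frac1{1+\rho_j}=\operatorname{Var}\bigl(\xi_j\mid Z_1,\dots,Z_n,\ (\xi_i)_{i<j}\bigr).$$

Conditioning on the whole sequence $(Z_i)_{i\in\mathbb Z}$ can only decrease this variance. The residual process $\xi-\mathbb E[\xi\mid(Z_i)_{i\in\mathbb Z}]$ is stationary, with spectral density $(1+n^{-2\beta}f/g)^{-1}$. The Kolmogorov–Szegő prediction formula yields

$$\log(1+\rho_j)\le\frac1\pi\int_0^\pi\log(1+n^{-2\beta}f/g)\,d\lambda\lesssim w_n. \tag{A.12}$$

We may therefore take $\rho\asymp w_n$.

Part 2 of Assumption 1 follows from (A.11). Part 3 holds for any integer $r\ge K-\alpha$, because $|1-e^{i\lambda}|^{2r}f\lesssim g$.

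If $\Diamond\le2$, then $\operatorname{tr}M\lesssim N\log n$, while $t(\eta/\sqrt\rho)$ decays like a power of $n$. If $\Diamond>2$, then $t(x)=o(x^{2-q})$ gives

$$t(\eta/\sqrt\rho)\operatorname{tr}M=o(n^{1-q\beta})=o(N).$$

Thus (2.5) holds in both cases.

Finally, model (1.1) has infinitely many columns. Delete those with $|j|>p_n$, choosing $p_n$ so that the deleted part has Frobenius norm at most $e^{-n}$. By (A.11), all the preceding estimates persist, and Theorem 2 applies to the truncated model. The two models are at negligible total variation distance, uniformly on compact parameter sets, and their Gaussian scores differ negligibly. This transfers local asymptotic normality and the expansions of the estimators. Lemma A.3 transfers the Fisher information. ∎

*Proof of Theorem 5.* Fix $q\in(2,\kappa)$. Since $\Diamond>2$, the previous proof gives $\rho\asymp n^{-2\beta}$ and $\operatorname{tr}M\lesssim n^{1-2\beta}$. Theorem 1 with $\eta=1$, applied after the same truncation, yields

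$$I^n_{\sigma^2}(\mu)\lesssim N+n^{1-q\beta}\lesssim n^{1-q\beta}.$$

For the lower bound, put $x=\log n$, $\chi(z)=(|z|-x)_+$ and $\phi_k=\psi_k-\psi_{k-1}$. Consider

$$U=\sum_{i=2}^n\chi(D_i),\qquad D_i=Z_i-Z_{i-1}=\sigma n^{-\beta}\tilde X_i+\tilde Y_i,$$

where $\tilde X=\phi*\xi$. The Gaussian process $\tilde Y$ has a bounded spectral density.

The function $\bar\chi(z)=\mathbb E\chi(z+\tilde Y_i)$ is even and convex. Hence $z\bar\chi'(z)\ge0$ for all $z$. For large $n$, we also have $z\bar\chi'(z)\ge1$ when $|z|\ge2x$. It follows that

$$\partial_\sigma\mathbb EU\gtrsim nP(\sigma n^{-\beta}|\tilde X_2|\ge2x)\gtrsim nP(|\xi_1|>Cn^\beta\log n).$$

In the last step, isolate one nonzero coefficient of $\phi$; the rest of $\tilde X_2$ is independent of that innovation and bounded in probability.

Let $D_i^{(j)}$ be $D_i$ with $\xi_j$ set to zero. Both $D_i$ and $D_i^{(j)}$ exceed $x/2$ in modulus with probability $O(n^{-q\beta})$. Moreover, for large $n$,

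$$|\chi(D_i)-\chi(D_i^{(j)})|\lesssim n^{-\beta}|\phi_{i-j}\xi_j|\Bigl(\mathbf 1\{|D_i^{(j)}|>x/2\}+\mathbf 1\{|\xi_j|>n^\beta\}\Bigr).$$

The $L^2$ norm of this difference is therefore $O(|\phi_{i-j}|n^{-q\beta/2})$. Since $\phi$ is summable, (A.9) gives

$$\operatorname{Var}U\lesssim\sum_iP(|D_i|>x)+n^{-q\beta}\sum_j\Bigl(\sum_{i=2}^n|\phi_{i-j}|\Bigr)^2\lesssim n^{1-q\beta}.$$

By the Cramér–Rao inequality,

$$I^n_{\sigma^2}(\mu)\gtrsim n^{1+q\beta}\,P(|\xi_1|>Cn^\beta\log n)^2 .$$

For each $\epsilon>0$, the definition of $\kappa$ provides arbitrarily large $y$ with $P(|\xi_1|>y)\ge y^{-\kappa-\epsilon}$. Choose $n$ with $Cn^\beta\log n\in[y/2,y]$. Letting $q\uparrow\kappa$ and $\epsilon\downarrow0$ proves the claim on the upper limit. Under the additional tail assumption, the lower bound holds for all large $n$. ∎

*Proof of Corollary 1.* Part (i) is Theorem 4 with $\beta=H$, $K=1$, $\alpha=1/2-H$ and $c_f=\sin(\pi H)\Gamma(2H+1)$. Here $\Diamond=2/(2H+1)<2$, so $\operatorname{tr}M\asymp N\asymp n^{1/(2H+1)}$.

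For (ii), join the two parameter points by a segment. Recall that

$$f_H(\lambda)=2c_f(1-\cos\lambda)\sum_{k\in\mathbb Z}|\lambda+2\pi k|^{-1-2H}.$$

For $l=1,2$, the $l$th derivative of $\sigma n^{-H}\sqrt{f_H}$ along the segment is therefore bounded by a multiple of

$$\sigma n^{-H}\sqrt{f_H}\,\bigl(N^{-1/2}\log n\,\log(2\pi n/|\lambda|)\bigr)^l .$$

By (A.11) and $|P|^2\le n$, frequencies $|\lambda|<n^{-D}$ can be ignored in the corresponding Toeplitz forms when $D$ is large. Hence

$$\dot A\dot A^\top\le n^{o(1)}N^{-1}AA^\top,\qquad\pm\ddot\Sigma\le n^{o(1)}N^{-1}AA^\top+Cn^{-1}\Gamma .$$

In particular, $AA^\top$ and $\Gamma$ change only by factors $1+o(1)$ along the segment. Together with (A.12), this gives Assumption 1 and the orders of $N$ and $\operatorname{tr}M$ uniformly.

The first displayed inequality implies (2.6). The second implies $\|\Sigma^{-1/2}\ddot\Sigma\Sigma^{-1/2}\|_2\to0$ uniformly. Contiguity of the Gaussian endpoints implies $\|\Sigma_0^{-1/2}(\Sigma_1-\Sigma_0)\Sigma_0^{-1/2}\|_2=O(1)$. By Taylor's formula, $\sup_\theta J_\theta=O(1)$.

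Truncate the remote columns as before, uniformly on the compact segment, and apply Theorem 3. The local alternatives of [16] have the stated sizes, and their Gaussian laws are mutually contiguous with the null by local asymptotic normality. ∎
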